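# Sketch Reuse in AdaptNTK: Tight Worst-Case Bounds for Greedy Acquisition without Score Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

Active learning with neural tangent kernel (NTK) features can be made affordable by sketching the features once and then selecting a batch greedily. For AdaptNTK, Ananth and Yue prove that a Gaussian sketch with $O(\epsilon^{-2}(d+\log m))$ rows reproduces the unsketched batch, where $d$ bounds the ridge effective dimension and $m$ is the pool size. Their result requires a normalized gap larger than $\epsilon$ between the two best scores at every step. Here we determine what happens without this condition, in the worst case over features and batch sizes. We assume that $d$ and $m/d$ exceed an absolute constant and that the feature dimension is sufficiently large. Keeping every greedy choice within a factor $1+\epsilon\le2$ of the best then requires $\Omega(\epsilon^{-2}d\log(m/d))$ rows, for every linear sketch drawn independently of the data and reused throughout the batch. The Gaussian sketch attains this bound. For a Gaussian sketch with $p\gtrsim d+\log m$ rows, the worst-case factor is $\exp(\Theta(\sqrt\kappa+\kappa))$, where $\kappa=d\log(m/d)/p$. This can be a power of $m$ at the dimension that suffices under the gap condition. The lower bounds use a fixed training set and pool on which the greedy rule carries out an adaptive attack against its own sketch.

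## 1 Introduction

Batch active learning seeks configurations that are both uncertain and mutually non-redundant. AdaptNTK (Ananth and Yue, 2026) does this for neural-network potentials by repeatedly selecting the configuration with the largest regularized NTK uncertainty. After each selection, it updates the remaining scores. All of these computations use one random sketch of the parameter gradients.

The sketch is supported by two results. First, $O(\epsilon^{-2}(d+\log m))$ Gaussian rows preserve the scores of $m$ fixed queries against a fixed training set. Second, the sketched and full-space rules select the same batch if every decision on the full-space path has a normalized gap larger than $\epsilon$.

The gap condition is restrictive, since neighboring frames of a trajectory can have nearly equal scores. It also looks removable: exchanging two nearly tied candidates costs little, so one might expect the sketched rule to remain approximately greedy. However, once the sketch has resolved a near-tie, the acquired set depends on the sketch. The guarantee for fixed data then no longer applies.

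Here we show that this dependence has a real cost, and we determine its order. Our contributions, for large enough $d$, $m/d$ and feature dimension, are the following:

- We prove that, without gaps, every data-independent linear sketch needs $\Omega(\epsilon^{-2}d\log(m/d))$ rows to keep all greedy choices within a factor $1+\epsilon$ of the best.
- For a Gaussian sketch with $d+\log m\lesssim p\lesssim d\log(m/d)$ rows, we construct instances on which half of the batch is suboptimal by a factor $\exp(\Omega(d\log(m/d)/p))$. The largest uncertainty left in the pool exceeds that left by the full-space rule by such a factor.
- We match both bounds by an upper bound for the Gaussian sketch that holds for any acquisition rule.

Thus the sum $d+\log m$ in the AdaptNTK guarantee becomes essentially a product when the gap condition is removed, and no other data-independent linear sketch avoids this. The results of Ananth and Yue are not contradicted, because our instances contain near-ties.

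## 2 Related Work

Sketching at the ridge effective dimension is well understood for fixed data. Hu et al. (2026) show that order $d/\epsilon^2$ rows preserve regularized influence scores on the range of a fixed curvature matrix, and they prove a matching lower bound for Gaussian sketches. Our lower bound is larger by the factor $\log(m/d)$, applies to all data-independent linear sketches, and concerns the selections themselves. Calandriello et al. (2019) control posterior variances during adaptive selection with data-dependent sketches that are resampled, which places them outside our model.

Sketch reuse also occurs in randomized QR with column pivoting (Xiao et al., 2017; Duersch and Gu, 2020). Duersch and Gu describe the resulting selection bias and then treat the pivots as independent of the sketch. A rigorous alternative is a union bound over all possible selections, as in restricted isometry estimates (Baraniuk et al., 2008) and sketched reduced-basis methods (Balabanov and Nouy, 2019). Our upper bound extends that argument from cardinality to effective dimension, using a determinantal identity found in Dereziński et al. (2020). Lower bounds for restricted isometries show only that a badly sketched subset exists. We need the greedy rule to find one.

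Adaptive attacks on norm sketches were developed by Hardt and Woodruff (2013), and recently sharpened by Ahmadian et al. (2025) and Cohen and Stemmer (2026). We borrow two ideas from this area. One is to sum random vectors whose sketches correlate with a probe (Cherapanamjeri and Nelson, 2020). The other is to choose increments that keep a sketched norm small (Ben-Eliezer et al., 2020), which we use in the form of matching pursuit (Mallat and Zhang, 1993). We also use the exponential growth in triangular systems familiar from Kahan (1966). These attacks need an adversary who sees answers and then forms new queries. In our setting all inputs are fixed before the sketch is drawn. The new ingredient is Lemma 4.5, which makes the acquisition rule act as the adversary.

## 3 Background

### 3.1 NTK uncertainty

Each configuration $x$ has a feature $\phi(x)\in\mathbb R^P$. As in the theorem of Ananth and Yue, the features are arbitrary vectors. Any such family is the NTK feature map of a model that is linear in its parameters.

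Let $\mathcal X$ be the candidate pool. For $A\subseteq\mathcal X$, let the rows of $\Phi_A$ be the training features together with the features of $A$, and put $F_A=\Phi_A^\top\Phi_A$. For $\lambda>0$, the uncertainty is

$$
U_A(x)=\lambda\,\phi(x)^\top(F_A+\lambda I)^{-1}\phi(x)
=\min_\alpha\Big\{\|\phi(x)-\Phi_A^\top\alpha\|^2+\lambda\|\alpha\|^2\Big\}. \tag{1}
$$

The effective dimension is $d_\lambda(A)=\operatorname{tr}[F_A(F_A+\lambda I)^{-1}]$, which is at most the number of rows of $\Phi_A$. Scores do not increase as $A$ grows, and $U_A(x)<\lambda$ for $x\in A$.

### 3.2 Sketched acquisition

For $S\in\mathbb R^{p\times P}$, the score $\widetilde U_A$ is obtained by replacing every feature $\phi$ with $S\phi$. The *Gaussian sketch* has independent $\mathcal N(0,1/p)$ entries. Starting from $A_0=\varnothing$, the sketched rule selects

$$
x_{t+1}\in\operatorname*{arg\,max}_{x\in\mathcal X\setminus A_t}\widetilde U_{A_t}(x),\qquad A_{t+1}=A_t\cup\{x_{t+1}\},
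$$

for $B$ steps, breaking ties by the order of the pool. The full-space rule is the case $S=I$. We measure the *loss* of the sketched rule by

$$
\Lambda_t=\frac{\lambda+\max_{x\in\mathcal X\setminus A_t}U_{A_t}(x)}{\lambda+U_{A_t}(x_{t+1})},\qquad \Lambda=\max_{t<B}\Lambda_t .
$$

If the fixed-data estimate $|\widetilde U-U|\le\epsilon(\lambda+U)$ held along the sketched path, it would give $\Lambda\le(1+\epsilon)/(1-\epsilon)$.

A *$(d,m)$-instance* consists of a training set, a pool of at most $m$ candidates, a ridge $\lambda>0$ and a batch size $B$, such that $d_\lambda(A)\le d$ whenever $|A|\le B$. Instances are deterministic. Multiplying the features by $s$ and $\lambda$ by $s^2$ changes neither the selections nor the loss, so our examples exist for any prescribed $\lambda$.

Throughout, $C$ and $c$ denote sufficiently large and sufficiently small positive absolute constants, which may change between occurrences. We write $\Pi_V$ for the orthogonal projector onto $V$.

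## 4 Methods

### 4.1 Motivation and main results

A choice among $m/d$ nearly tied candidates can reveal about $\log(m/d)$ bits of information about the sketch, and a batch can contain order $d$ such choices. This suggests comparing $d\log(m/d)$ with the number of rows. In all results of this subsection, $d\ge C$ and $m\ge Cd$ are integers, and

$$
\kappa=\frac{d\log(m/d)}{p}.
$$

**Theorem 4.1 (Lower bound for every linear sketch).** *Let $P\ge C(p+d\log(m/d))$. For every distribution of $S\in\mathbb R^{p\times P}$, there is a $(d,m)$-instance on which, with probability at least $2/5$,*

$$
\Lambda\ge1+c(\sqrt\kappa+\kappa).
$$

*For the Gaussian sketch with $p\ge Cd$, the probability is at least $0.9$, and all features can be taken to have norm at most $(mp)^C\sqrt\lambda$.*

Theorem 4.1 makes no isotropy or normalization assumption. It therefore covers sparse, structured and rescaled sketches. For the sketch used in AdaptNTK, the loss at large $\kappa$ is much greater.

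**Theorem 4.2 (Exponential loss of the Gaussian sketch).** *Let $S$ be Gaussian, with $p\ge C(d+\log m)$, $\kappa\ge C$ and $P\ge m+d$. There is a $(d,m)$-instance on which, with probability at least $0.9$, we have $\Lambda_t\ge e^{c\kappa}$ for all $B/2\le t<B$, and*

$$
\max_{x\in\mathcal X}U_{A_B}(x)\ge e^{c\kappa}\Big(\lambda+\max_{x\in\mathcal X}U_{A_B^{\rm full}}(x)\Big),
$$

*where $A_B^{\rm full}$ is the batch selected by the full-space rule.*

For example, fix $\epsilon\in(0,1)$ and take $\log m\le d\le\sqrt m$ with $p=\lceil C\epsilon^{-2}(d+\log m)\rceil$. This is the dimension that suffices under the gap condition. For large $m$, Theorem 4.2 gives a loss of $m^{\Omega(\epsilon^2)}$.

**Theorem 4.3 (Uniform preservation of uncertainty).** *Fix a training set, a pool of at most $m$ candidates and $\lambda>0$. Let $S$ be Gaussian with $p\ge Cd$. With probability at least $1-2(d/m)^d$, simultaneously for all $x\in\mathcal X$ and all $A\subseteq\mathcal X$ with $d_\lambda(A)\le d$,*

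$$
e^{-C(\sqrt\kappa+\kappa)}U_A(x)\le\widetilde U_A(x)\le e^{C(\sqrt\kappa+\kappa)}U_A(x).
$$

Theorem 4.3 applies however $A$ depends on $S$, and it places no restriction on $|A|$ or on the size of the training set. It shows that both lower bounds are sharp.

**Corollary 4.4 (The cost of removing the gap condition).**

1. *Let $0<\epsilon\le1$. Consider the least $p$ such that, for every $P$, some distribution of $p\times P$ matrices gives $\Lambda\le1+\epsilon$ with probability at least $2/3$ on every $(d,m)$-instance. This $p$ is $\Theta(\epsilon^{-2}d\log(m/d))$.*
2. *For the Gaussian sketch with $p\ge C(d+\log m)$ and $P\ge C(p+m)$, the worst-case loss is $\exp(\Theta(\sqrt\kappa+\kappa))$. The upper bound holds on every $(d,m)$-instance and the lower bound on some $(d,m)$-instance, each with probability at least $0.9$.*

The proofs are in the appendices.

### 4.2 Adaptive search with rank-one updates

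The lower bounds rest on a property of the ridge. In a subspace $E$ that the training set covers heavily, the score is essentially the coefficient cost $\lambda\|\alpha\|^2$ in (1). A sketch that is injective on $E$ does not change this cost. Components in $E$ can therefore dictate the order in which groups of candidates are visited, without contributing sketch noise. Much smaller components outside $E$ then decide the winner within each group. The rank-one update passes the winner's small component on to later candidates.

To state this precisely, let $e_1,\dots,e_n$ be an orthonormal basis of $E$ and let $0<\theta\le1/2$. A *program* is a pool divided into nonempty stages $\mathcal X_1,\dots,\mathcal X_{n+1}$, where members of the last stage are called *terminal*. Each $x\in\mathcal X_k$ carries a vector $\psi_x\in E^\perp$ and coefficients $\theta_{x,s}\in[-\theta,\theta]$ for $s<k$.

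A *path* is a sequence $x_1,\dots,x_t$ with $t\le n$ and $x_s\in\mathcal X_s$. Along a path, define values recursively by

$$
u(x)=\psi_x+\sum_{s<k}\theta_{x,s}u_s\quad(x\in\mathcal X_k),\qquad u_s=u(x_s).
$$

After a path of length $n$, the *residual* is $r(x)=u(x)$ for terminal $x$, and $r(x)=u(x)-u_k$ for $x\in\mathcal X_k$ with $k\le n$.

Given a scale $L\ge1$, put $L_s=L(1-2\theta^2)^{s/2}$. We turn the program into an instance with ridge $\lambda=L^{-2}$, training features $L^7e_1,\dots,L^7e_n$, and pool features

$$
\phi(x)=L^8\ell_x+\psi_x,\qquad \ell_x=L_ke_k-\sum_{s<k}\theta_{x,s}L_se_s\quad(x\in\mathcal X_k). \tag{2}
$$

The term $L_ke_k$ is omitted for terminal candidates.

**Lemma 4.5 (Greedy acquisition executes programs).** *Fix a program and any matrix $S$ that is injective on $E$, and let $T=(I-\Pi_{SE})S$. The following hold for all sufficiently large $L$, with implied constants independent of $L$.*

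1. *The first $n$ sketched selections form a path, and each $x_t$ maximizes $\|Tu(x)\|^2$ over $\mathcal X_t$ up to an error $O(L^{-2})$.*
2. *After any path of length $n$, every candidate has sketched score $\|Tr(x)\|^2+O(L^{-2})$ and full-space score $\|r(x)\|^2+O(L^{-2})$.*

A fixed pool can thus ask which of several vectors has the largest sketched norm, store the answer, and use it in later questions.

## 5 Hard Instances

In both constructions, $N=\lfloor m/d\rfloor$, and coefficients that are not specified are zero.

### 5.1 Inflating a score

The program for Theorem 4.1 collects vectors whose sketches correlate with that of a probe $v$. Set

$$
n=\lfloor(d-1)/2\rfloor,\qquad B=n+1,\qquad \theta=n^{-1/2},\qquad \epsilon_0=c_0(\sqrt\kappa+\kappa),
$$

where $c_0$ is a small absolute constant. Draw $v$, $w_0$ and $w_{t,j}$ independently from $\mathcal N(0,I/(P-n))$ on $E^\perp$. These vectors will be fixed by averaging at the end of the proof. For a small $\xi>0$, the stages are as follows.

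- Stage $t\le n$ has $N$ candidates, with $\psi=v/\xi+w_{t,j}$ for $j\le N$.
- A terminal candidate $z$ has $\psi_z=(1-\sqrt n/\xi)v$ and all coefficients equal to $\theta$.
- A terminal candidate $z'$ has $\psi_{z'}=\sqrt{2(1+\epsilon_0)}\,w_0$.

If stage $t$ selects index $j_t$, then

$$
r(z)=v+\bar w,\qquad \bar w=n^{-1/2}\sum_{t\le n}w_{t,j_t}.
$$

The true score of $z$ is close to $2$, so $z'$ is the better choice. The accumulated correlations make the sketch prefer $z$.

### 5.2 Hiding an uncertain candidate

The program for Theorem 4.2 drives the sketch of a vector toward zero while keeping its true norm at least one. Let $\mu=\mathbb E\max_{j\le N}|g_j|$ for independent standard normals $g_j$, and set

$$
M=\lceil1600p/\mu^2\rceil,\quad R=\lfloor d/(30M)\rfloor,\quad K=RM,\quad n=5K+5,\quad B=2n,\quad\theta=\tfrac12 .
$$

Divide the first $K$ stages into $R$ epochs of length $M$. For $t$ in epoch $i\in\{1,\dots,R\}$, put $\xi_t=2^{2-i}\mu/(400\sqrt p)$. Take $v$, $w_{t,j}$ and $f_1,\dots,f_{2n}$ to be orthonormal vectors in $E^\perp$.

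- Stage $t\le K$ has $2N$ candidates, with $\psi=\frac12v\pm2^{-t}\xi_tw_{t,j}$ and coefficient $-\frac12$ on each $s<t$.
- Stage $K+1$ has one candidate, with $\psi=\frac12v$ and coefficient $-\frac12$ on each $s\le K$.
- Each stage $t\in\{K+2,\dots,n\}$ has one candidate, with $\psi=0$ and coefficient $\frac12$ on each $s$ with $K<s<t$.
- A terminal target $z$ has $\psi_z=0$ and coefficient $2^{R+K+1}(2/3)^{4K+4}\le\frac12$ on each $s$ with $K<s\le n$.
- There are $2n$ terminal decoys, with $\psi=8f_j$.

The first $K$ stages perform matching pursuit, and the later stages amplify its output. The target ends with true score at least $4^R/2$ and sketched score at most $5$. The decoys then keep it out of the batch.

### 5.3 The role of regularization

For the Gaussian sketch, the score inflation of Section 5.1 cannot occur without a ridge. At $\lambda=0$, define each score as the squared distance to the span of the training and selected features, computed in the full or the sketched space.

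**Proposition 5.1 (No inflation without a ridge).** *Let $\lambda=0$, let $S$ be Gaussian, and let $0<\epsilon\le1$. With probability at least $1-mBe^{-p\epsilon^2/8}$, the sketched rule satisfies $\widetilde U_{A_t}(x)\le(1+\epsilon)U_{A_t}(x)$ for all $t<B$ and $x\in\mathcal X$.*

## 6 Limitations

The results are worst-case statements. First, the features are constructed and the constants are not optimized. We make no claim about trained potentials or the molecular experiments of Ananth and Yue. Feature norms are bounded polynomially only in the Gaussian case of Theorem 4.1, and Theorem 4.2 uses widely separated scales. Second, the lower bounds concern exact greedy selection on one data-independent sketch, with batches of size up to order $d$. They do not cover randomized selection, and redrawing the sketch at every step restores the fixed-data guarantee. Third, the exponential rate is proved only for the Gaussian sketch. For general sketches and large $\kappa$, our lower bound is linear in $\kappa$. Finally, the constructions need a positive ridge and a nonempty training set, so they do not determine the sketch size for unregularized pivoting.

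## 7 Conclusion

The score gap in the AdaptNTK guarantee cannot be removed at the same sketch dimension. For large $d$, $m/d$ and feature dimension, approximately greedy acquisition on a reused data-independent linear sketch takes $\Theta(\epsilon^{-2}d\log(m/d))$ rows in the worst case. A Gaussian sketch with between order $d+\log m$ and order $d\log(m/d)$ rows has worst-case loss exponential in $d\log(m/d)/p$. It remains open whether a non-isotropic sketch can degrade more slowly in this range.

## References

- S. Ahmadian, E. Cohen, U. Stemmer (2025). The cost of compression: tight quadratic black-box attacks on sketches for $\ell_2$ norm estimation. arXiv:2507.16345.
- P. Ananth, S. Yue (2026). AdaptNTK: adaptive uncertainty quantification and active learning for neural network potentials. arXiv:2609.00488.
- O. Balabanov, A. Nouy (2019). Randomized linear algebra for model reduction, Part I. *Adv. Comput. Math.*
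- R. Baraniuk, M. Davenport, R. DeVore, M. Wakin (2008). A simple proof of the restricted isometry property for random matrices. *Constr. Approx.*
- O. Ben-Eliezer, R. Jayaram, D. Woodruff, E. Yogev (2020). A framework for adversarially robust streaming algorithms. *PODS.*
- D. Calandriello, L. Carratino, A. Lazaric, M. Valko, L. Rosasco (2019). Gaussian process optimization with adaptive sketching: scalable and no regret. arXiv:1903.05594.
- Z. Chen, J. Dongarra (2005). Condition numbers of Gaussian random matrices. *SIAM J. Matrix Anal. Appl.*
- Y. Cherapanamjeri, J. Nelson (2020). On adaptive distance estimation. *NeurIPS.*
- E. Cohen, U. Stemmer (2026). No escape from the quadratic barrier: adaptive attacks on linear $\ell_2$ sketches. arXiv:2610.25008.
- M. Dereziński, R. Khanna, M. Mahoney (2020). Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. arXiv:2002.09073.
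- J. Duersch, M. Gu (2020). Randomized projection for rank-revealing matrix factorizations and low-rank approximations. arXiv:2008.04447.
- M. Hardt, D. Woodruff (2013). How robust are linear sketches to adaptive inputs? *STOC.*
- P. Hu, Y. Hu, J. Ma, H. Zhao (2026). A unified theory of random projection for influence functions. arXiv:2602.10449.
- W. Kahan (1966). Numerical linear algebra. *Canad. Math. Bull.*
- C. Liaw, A. Mehrabian, Y. Plan, R. Vershynin (2017). A simple tool for bounding the deviation of random matrices on geometric sets. *Geometric Aspects of Functional Analysis.*
- S. Mallat, Z. Zhang (1993). Matching pursuits with time-frequency dictionaries. *IEEE Trans. Signal Process.*
- T. Royen (2014). A simple proof of the Gaussian correlation conjecture extended to multivariate gamma distributions. *Far East J. Theor. Stat.*
- J. Xiao, M. Gu, J. Langou (2017). Fast parallel randomized QR with column pivoting algorithms for reliable low-rank matrix approximations. *HiPC*; arXiv:1804.05138.

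## Supplementary Information

Appendix A proves the program lemma. Appendices B and C analyze the two hard instances. Appendix D proves the upper bound and Corollary 4.4, and Appendix E treats the unregularized case. We use standard Gaussian concentration, chi-square tail bounds, and bounds on the extreme singular values of Gaussian matrices without further comment.

## A Proof of the program lemma

Let $A=\{x_1,\dots,x_t\}$ be a path, and let $\sigma>0$ be the least singular value of $S$ on $E$.

**Eliminating the training set.** Given coefficients $\alpha\in\mathbb R^t$ for the selected points, put

$$
\ell=\ell_x-\sum_s\alpha_s\ell_{x_s},\qquad \psi=\psi_x-\sum_s\alpha_s\psi_{x_s}.
$$

Identify the training coefficients with a vector $\alpha^0\in E$, and substitute $h=L^8\ell-L^7\alpha^0$ in the sketched version of (1). This gives

$$
\widetilde U_A(x)=\min_\alpha\big\{q(\ell,\psi)+L^{-2}\|\alpha\|^2\big\},\qquad
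q(\ell,\psi)=\min_{h\in E}\big\{\|S(h+\psi)\|^2+\|\ell-L^{-8}h\|^2\big\}.
$$

Write $S\psi=T\psi+Sh_\psi$ with $h_\psi\in E$, so that $\|h_\psi\|\le\|S\psi\|/\sigma$. With $\ell'=\ell+L^{-8}h_\psi$,

$$
q(\ell,\psi)=\|T\psi\|^2+\min_{h\in E}\big\{\|Sh\|^2+\|\ell'-L^{-8}h\|^2\big\}.
$$

The last minimum is at most $\|\ell'\|^2$. By Cauchy–Schwarz, it is at least $\|\ell'\|^2/(1+L^{-16}\sigma^{-2})$. Hence

$$
q(\ell,\psi)=\|\ell\|^2+\|T\psi\|^2+O\big(L^{-8}(\|\ell\|^2+\|\psi\|^2)\big).
$$

With or without this error term, the objective is $O(L^2)$ at $\alpha=0$. Both minimizers therefore satisfy $\|\alpha\|=O(L^2)$, and so $\|\ell\|+\|\psi\|=O(L^3)$. It follows that

$$
\widetilde U_A(x)=\min_\alpha\big\{\|\ell\|^2+\|T\psi\|^2+L^{-2}\|\alpha\|^2\big\}+O(L^{-2}). \tag{3}
$$

**Eliminating the selected points.** Put $y_s=(L_se_s,u_s)$. By (2),

$$
y_s=(\ell_{x_s},\psi_{x_s})+\sum_{i<s}\theta_{x_s,i}\,y_i .
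$$

Thus $y_1,\dots,y_t$ are obtained from the selected pairs by an invertible change of basis that does not depend on $L$.

For $x\in\mathcal X_k$, let $\ell_x^{>t}$ be the projection of $\ell_x$ onto $\operatorname{span}(e_{t+1},\dots,e_n)$, and define

$$
r_t(x)=\begin{cases}\psi_x+\sum_{s\le t}\theta_{x,s}u_s,&k>t,\\ u(x)-u_k,&k\le t.\end{cases}
$$

The pairs $(\ell_x,\psi_x)$ and $(\ell_x^{>t},r_t(x))$ differ by a combination of $y_1,\dots,y_t$ whose coefficients lie in $[-1,1]$ and do not depend on $L$. Using this combination in (3) bounds the minimum above by $\|\ell_x^{>t}\|^2+\|Tr_t(x)\|^2+O(L^{-2})$.

For a lower bound, drop the penalty on $\alpha$. Every choice of coefficients then has, for some $\gamma\in\mathbb R^t$, the cost

$$
\|\ell_x^{>t}\|^2+\sum_sL_s^2\gamma_s^2+\Big\|Tr_t(x)-\sum_s\gamma_sTu_s\Big\|^2
\ge\|\ell_x^{>t}\|^2+\|Tr_t(x)\|^2-\sum_s\frac{\langle Tr_t(x),Tu_s\rangle^2}{L_s^2}.
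$$

We conclude that

$$
\widetilde U_A(x)=\|\ell_x^{>t}\|^2+\|Tr_t(x)\|^2+O(L^{-2}). \tag{4}
$$

Taking $t=n$ proves part 2. The full-space statement is the case $S=I$.

**The order of selection.** Let $t<n$ and $\beta=1-2\theta^2$. The first term of (4) vanishes on stages $k\le t$ and equals $L_{t+1}^2$ on stage $t+1$. On stage $t+1+i$ with $i\ge1$, it is at most

$$
L_{t+1}^2\Big(\beta^i+\theta^2\frac{1-\beta^i}{1-\beta}\Big)=L_{t+1}^2\frac{1+\beta^i}2\le(1-\theta^2)L_{t+1}^2.
$$

The second term of (4) does not depend on $L$. For large $L$, the next selection therefore lies in $\mathcal X_{t+1}$, where $r_t(x)=u(x)$. Part 1 follows by induction. $\square$

The argument also controls the constants. The implied constants and the required size of $L$ are bounded by a fixed polynomial in the following quantities: $n$, $\theta^{-1}$, $\beta^{-n}$, $\sigma^{-1}$, $\max_x\|\psi_x\|$, the norm of $S$ on the span of the features, and the norm of the change of basis above.

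## B Proof of the lower bound for every linear sketch

We use the notation of Section 5.1. The instance has $n+B\le d$ and at most $nN+2\le m$ candidates, so it is a $(d,m)$-instance.

### B.1 Sketches of rank greater than $n$

Suppose that $\operatorname{rank}S>n$ almost surely. Each such matrix is injective on almost every $n$-dimensional subspace. By Fubini's theorem, we can fix $E$ so that $S$ is almost surely injective on $E$. Then $T$ is nonzero on $E^\perp$.

Condition on $S$. The vectors $a=Tv$, $Tw_0$ and $Tw_{t,j}$ are independent $\mathcal N(0,\Sigma)$ vectors, where $\Sigma\ne0$ has rank at most $p$. Put

$$
\tau=\operatorname{tr}\Sigma,\qquad \zeta=(\operatorname{tr}\Sigma^2)^{1/2}.
$$

Then $\|\Sigma\|\le\zeta$ and $\tau/\sqrt p\le\zeta\le\tau$.

Now condition also on $v$. Let $s=(a^\top\Sigma a)^{1/2}$, which is almost surely positive, and let $b=\Sigma a/s$. Decompose

$$
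Tw_{t,j}=g_{t,j}\,b+h_{t,j},\qquad g_{t,j}=\langle a,Tw_{t,j}\rangle/s .
$$

The $g_{t,j}$ are independent standard normals. The $h_{t,j}$ are independent $\mathcal N(0,\Sigma-bb^\top)$ vectors, orthogonal to $a$ and independent of the $g_{t,j}$. Moreover, $\langle a,b\rangle=s$ and $\|b\|^2\le\zeta$.

Let $j_t$ maximize $g_{t,j}$. Since

$$
\|T(v/\xi+w_{t,j})\|^2=\|a\|^2/\xi^2+2sg_{t,j}/\xi+\|Tw_{t,j}\|^2, \tag{5}
$$

the index $j_t$ is almost surely the unique maximizer of (5) for all sufficiently small $\xi$. For these indices,

$$
T\bar w=Gb+h,\qquad G=n^{-1/2}\sum_t\max_jg_{t,j},\qquad h\sim\mathcal N(0,\Sigma-bb^\top).
$$

Each of the following six inequalities fails with probability at most $0.01$:

$$
\big|\|a\|^2-\tau\big|\le15\zeta,\qquad \|Tw_0\|^2\le\tau+15\zeta,\qquad \|h\|^2\ge\tau-16\zeta,
$$

$$
\langle b,h\rangle^2\le100\zeta\|b\|^2,\qquad G\ge c\sqrt{n\log N},\qquad s^2\ge10^{-5}\zeta^2 .
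$$

The first three follow from Chebyshev's inequality, since each squared norm has variance at most $2\zeta^2$. The fourth follows from Markov's inequality. For the fifth, $\mathbb EG\ge c\sqrt{n\log N}$, $\operatorname{Var}G\le1$, and $n$ is large. For the sixth, $s^2/\zeta^2$ is a convex combination of independent $\chi_1^2$ variables, so $\mathbb Ee^{-us^2/\zeta^2}\le(1+2u)^{-1/2}$. Taking $u=1/(2\eta)$ gives $\Pr(s^2\le\eta\zeta^2)\le\sqrt{e\eta}$.

On these events, $2G\langle b,h\rangle\ge-\frac12G^2\|b\|^2-200\zeta$ and $\|b\|^2\ge s^2/\|a\|^2\ge s^2/(16\tau)$. Therefore

$$
\begin{aligned}
\|T(v+\bar w)\|^2-2\|Tw_0\|^2
&=\|a\|^2+\|h\|^2+2Gs+G^2\|b\|^2+2G\langle b,h\rangle-2\|Tw_0\|^2\\
&\ge2Gs+\frac{G^2s^2}{32\tau}-261\zeta .
\end{aligned}
$$

For $d\ge C$ we have $Gs\ge261\zeta$. We also have $Gs/\tau\ge c\sqrt\kappa$. The right side is thus at least $64\epsilon_0\tau$ if $c_0$ is small enough. Since $\|Tw_0\|^2\le16\tau$,

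$$
\|Tr(z)\|^2-\|Tr(z')\|^2\ge32\epsilon_0\tau>0. \tag{6}
$$

Next consider the true scores, and put $\delta=\min(\epsilon_0,1)/20$. Over all paths, there are at most $N^n+nN^2$ possible residuals of unselected candidates other than $z'$. Each has law $\mathcal N(0,2I/(P-n))$ on $E^\perp$. The assumption on $P$ gives $\delta^2(P-n)\ge Cn\log N$. By a union bound, with probability at least $0.99$, all of these residuals have squared norm at most $2(1+\delta)$, and

$$
\|r(z')\|^2\ge2(1+\epsilon_0)(1-\delta).
$$

The ratio of these two bounds is at least $(1+\epsilon_0)(1-2\delta)\ge1+0.8\epsilon_0$.

Choose $\xi$ so that the $j_t$ uniquely maximize (5), except with probability $0.01$. On all the events above, Lemma 4.5 shows that for large $L$ the sketched rule first selects the $j_t$. By (6), it then selects a candidate other than $z'$, so that $\Lambda\ge1+\epsilon_0/2$. Fix one $L$ that is large enough except with probability $0.01$. The total failure probability, over $S$ and the auxiliary vectors, is below $0.1$. By averaging, some fixed choice of the auxiliary vectors gives $\Lambda\ge1+\epsilon_0/2$ with probability at least $0.9$ over $S$.

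### B.2 Sketches of arbitrary rank

Suppose instead that $\operatorname{rank}S\le n$ almost surely. By Fubini's theorem, choose orthonormal $e_1,\dots,e_n$ such that, almost surely, $SE=\operatorname{range}S$, and $Se_1\ne0$ unless $S=0$. Take $\lambda=B=1$, training features $Le_1,\dots,Le_n$, and the ordered pool $(Le_1,Hv)$, where $v\perp E$ is a unit vector and $H>0$.

The true score of the first candidate is less than $1$, and that of the second is $H^2$. If $S\ne0$, the first sketched score is positive and nondecreasing in $L$, while the second tends to zero. If $S=0$, the first candidate wins the tie. For large $L$, we therefore have $\Lambda\ge H^2/2$ with probability at least $0.9$, and $H$ is arbitrary.

For a general distribution, one of the two rank conditions has probability at least $1/2$. Applying the corresponding construction to the conditional law gives the stated loss with probability at least $0.45$.

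### B.3 Feature norms for the Gaussian sketch

Let $S$ be Gaussian with $p\ge Cd$, so that Section B.1 applies. We replace the choices of $\xi$ and $L$ there by explicit ones. Except with probability $0.02$, all of the following hold:

- $\sigma\ge1/2$ and $\tau\ge1/2$;
- the auxiliary vectors have norm at most $2$;
- $S$ has norm at most $C\sqrt m$ on the span of $E$ and the auxiliary vectors;
- any two of the $g_{t,j}$ differ by at least $c/m^2$.

Together with the events of Section B.1, these give $s\ge c/\sqrt p$ and $\|Tw_{t,j}\|^2\le Cm$. With $\xi=c/(m^3\sqrt p)$, each $j_t$ then wins (5) by at least $1$. The margin in (6) is at least $c/\sqrt p$, and $c/\sqrt p\le\epsilon_0\le Cm$.

For this program, $\beta^{-n}\le16$ and the change of basis in Appendix A is the identity. Every quantity listed at the end of Appendix A is therefore polynomial in $mp$, so $L=(mp)^C$ suffices. The bound on the feature norms follows from (2), which completes the proof of Theorem 4.1. $\square$

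## C Proof of the exponential lower bound

We use the notation of Section 5.2. Since $c\log N\le\mu^2\le2\log(2N)\le p$, we have $M\le3200p/\mu^2$ and $\xi_t\le1$. As $\kappa\ge C$, it follows that $R\ge c\kappa$ and that $R$ exceeds any required constant. Also $K\le d/30$, so $n+B=15K+15\le d$, and the pool has $2NK+14K+16\le m$ candidates. The orthonormal vectors fit in dimension $m+d$.

**The computation performed by the program.** Along any path, write $w_t\in\{\pm w_{t,j}\}$ for the choice at stage $t\le K$. Define $v_0=v$ and $v_t=v_{t-1}-\xi_tw_t$. Induction on $t$ gives

$$
u_t=2^{-t}(v_{t-1}+\xi_tw_t),\qquad v-\sum_{s\le t}u_s=2^{-t}v_t .
$$

Consequently $u_{K+1}=2^{-K-1}v_K$. Each of the next $4K+4$ stages multiplies the running sum $\sum_{s>K}u_s$ by $3/2$. Hence

$$
r(z)=2^Rv_K,\qquad \langle v,r(z)\rangle=2^R. \tag{7}
$$

Every other residual is orthogonal to $v$. It has norm $8$ for a decoy and norm at most $1$ for a nonterminal candidate.

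**The sketched norm halves in each epoch.** Condition on the restriction of $S$ to $E$, which is almost surely injective. The images under $T$ of $v$, $w_{t,j}$ and $f_j$ are independent $\mathcal N(0,I/p)$ vectors in a space of dimension $p-n$. Except with probability $me^{-p/2}+e^{-cp}$, they all have norm at most $2$, and $T$ has least singular value at least $1/2$ on $\operatorname{span}(f_1,\dots,f_{2n})$.

Consider the path on which each $w_t$ maximizes $\|T(v_{t-1}+\xi_tw)\|$. These maximizers are almost surely unique, so by Lemma 4.5 the sketched rule follows this path for large $L$. Put

$$
\rho_t=\|Tv_t\|,\qquad Z_t=\sqrt p\,\max_{j\le N}\frac{|\langle Tv_{t-1},Tw_{t,j}\rangle|}{\rho_{t-1}} .
$$

The vector $Tv_{t-1}$ depends only on earlier stages. By rotation invariance, the $Z_t$ are therefore independent copies of $\max_{j\le N}|g_j|$. Their sum over an epoch is at least $M\mu/2$, except with probability $e^{-M\mu^2/8}\le e^{-200p}$. With probability at least $0.95$, this holds for every epoch, together with the bounds of the previous paragraph. We work on this event.

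Maximality of $w_t$ gives $\|T(v_{t-1}+\xi_tw_t)\|^2\ge\rho_{t-1}^2+2\xi_t\rho_{t-1}Z_t/\sqrt p$. By the parallelogram identity,

$$
\rho_t^2\le\rho_{t-1}^2-\frac{2\xi_t\rho_{t-1}Z_t}{\sqrt p}+8\xi_t^2. \tag{8}
$$

Suppose that epoch $i$ starts with $\rho\le a:=2^{2-i}$, as the first epoch does. Over this epoch, the terms $8\xi_t^2$ sum to at most $0.16a^2$. There are two cases.

- If $\rho_{t-1}<a/4$ at some stage of the epoch, then the epoch ends with $\rho^2\le a^2/16+0.16a^2<a^2/4$.
- Otherwise, the subtracted terms in (8) sum to at least $a^2M\mu^2/(1600p)\ge a^2$, and again the epoch ends with $\rho^2<a^2/4$.

Thus $\rho_K\le2^{1-R}$, and (7) gives $\|Tr(z)\|\le2$. For large $L$, the sketched score of $z$ is at most $5$ after step $n$ and at all later steps.

**The target is not selected.** For $t\ge n$, let $\Gamma_t$ be the $2n\times2n$ matrix with entries

$$
\lambda\,(S\phi(x))^\top(SF_{A_t}S^\top+\lambda I)^{-1}S\phi(x'),
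$$

where $x$ and $x'$ range over the decoys. Formula (4) also applies to a sum of decoy features, since such a sum has the form of a terminal feature. By polarization, $\Gamma_n$ converges to the Gram matrix of the vectors $8Tf_j$ as $L\to\infty$. Hence $\Gamma_n\succeq12I$ for large $L$.

By the Sherman–Morrison identity, each further selection subtracts a matrix of rank at most one and leaves $\Gamma_t$ positive semidefinite. For $t\le2n$, at least $n$ eigenvalues therefore remain at least $12$, so some diagonal entry is at least $6$. The corresponding decoy is unselected, because selected points have score below $\lambda\le1$. It outscores $z$, and so $z\notin A_B$.

**The target remains uncertain.** The numbers $\nu_s=\langle v,u_s\rangle$ do not depend on the path. Define

$$
f=v-L^{-8}\sum_{s\le n}\frac{\nu_s}{L_s}e_s .
$$

By (2), $\langle f,\phi(x)\rangle=\langle v,r(x)\rangle$. This equals $2^R$ for $x=z$ and vanishes for every other candidate. For the training features, $\lambda^{-1}\sum_s\langle f,L^7e_s\rangle^2=\sum_s\nu_s^2/L_s^2$. Applying Cauchy–Schwarz to the minimizer in (1) gives, for every $A\subseteq\mathcal X\setminus\{z\}$ and large $L$,

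$$
U_A(z)\ge\frac{4^R}{\|f\|^2+\sum_s\nu_s^2/L_s^2}\ge\frac{4^R}2 .
$$

After any path of length $n$, every other candidate has true score at most $65$, by Lemma 4.5. Hence $\Lambda_t\ge4^R/132$ for $n\le t<2n$, and $U_{A_B}(z)\ge4^R/2$.

The full-space rule also starts with a path, by Lemma 4.5 with $S=I$. It selects $z$ next, after which every score is at most $65$. Finally, fix one $L$ for which all the statements above hold with probability at least $0.9$. Since $4^R/132\ge e^{c\kappa}$, this proves Theorem 4.2. $\square$

## D Proof of the uniform upper bound

We use three known facts. In the first two, $S$ is the Gaussian sketch.

**(F1)** (Liaw et al., 2017.) Let $\mathcal T$ be a symmetric subset of the unit ball, and let $w(\mathcal T)=\mathbb E\sup_{y\in\mathcal T}\langle g,y\rangle$ for a standard Gaussian vector $g$. With probability at least $1-2e^{-u^2}$,

$$
\sup_{y\in\mathcal T}\big|\|Sy\|-\|y\|\big|\le C(w(\mathcal T)+u)/\sqrt p .
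$$

**(F2)** (A consequence of Chen and Dongarra, 2005.) Let $0<\eta\le1/(2e)$. On a fixed subspace of dimension at most $p/2$, the least singular value of $S$ is below $\eta$ with probability at most $(2e\eta)^{p/2}$.

**(F3)** (See Dereziński et al., 2020.) For a finite sum $F=\sum_i\phi_i\phi_i^\top$, there is a random index set $J$ with

$$
\mathbb E\,\Pi_J=F(F+\lambda I)^{-1},\qquad \mathbb E|J|=\operatorname{tr}[F(F+\lambda I)^{-1}],
$$

where $\Pi_J$ projects onto $\operatorname{span}\{\phi_i:i\in J\}$.

To verify (F3), choose $J$ with probability proportional to $\lambda^{-|J|}$ times its Gram determinant. Expand $\det(I+(F+s\,yy^\top)/\lambda)$ in principal minors, and compare the coefficient of $s$ with the matrix determinant lemma. This gives $\mathbb E\|(I-\Pi_J)y\|^2=\lambda y^\top(F+\lambda I)^{-1}y$ for every $y$. The second identity follows by taking traces.

### D.1 A Gaussian width estimate

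Write $F_0=F_\varnothing$. We may assume that $d_\lambda(\varnothing)\le d$, since otherwise there is nothing to prove. For weights $\omega\in[0,\infty)^{\mathcal X}$, put

$$
F_\omega=F_0+\sum_x\omega_x\phi(x)\phi(x)^\top,\qquad Q_\omega=F_\omega(F_\omega+\lambda I)^{-1}.
$$

Let $\mathcal T$ be the union of the ellipsoids $\{Q_\omega^{1/2}y:\|y\|\le1\}$ over all $\omega$ with $\operatorname{tr}Q_\omega\le5d$. We claim that

$$
w(\mathcal T)^2\le Cd\log(m/d). \tag{9}
$$

Set $W=(I-Q_0)^{1/2}$, $F'=W(F_\omega-F_0)W$ and $Q'=F'(F'+\lambda I)^{-1}$. From $F_\omega+\lambda I=W^{-1}(F'+\lambda I)W^{-1}$ we obtain

$$
Q_\omega=Q_0+WQ'W,\qquad \operatorname{tr}Q'=\operatorname{tr}[(F_\omega-F_0)(F_\omega+\lambda I)^{-1}]\le5d .
$$

Let $\Pi'_J$ project onto $\operatorname{span}\{W\phi(x):x\in J\}$. These projectors do not depend on $\omega$. The function $H(k)=k\log(em/k)$, with $H(0)=0$, is concave and increasing on $[0,m]$. Define

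$$
Y=\max_{J\subseteq\mathcal X}\big\{\|\Pi'_JWg\|^2-12H(|J|)\big\}.
$$

Since $\|W\|\le1$, we have $\mathbb Ee^{\|\Pi'_JWg\|^2/4}\le2^{|J|/2}$. Using $\binom mk\le e^{H(k)}$ and $H(k)\ge k$,

$$
\mathbb Ee^{Y/4}\le\sum_{k=0}^m2^{k/2}e^{-2H(k)}\le2,
$$

and so $\mathbb EY\le3$. Apply (F3) to $F'$, followed by Jensen's inequality over $J$. For every admissible $\omega$, this gives

$$
g^\top Q_\omega g\le g^\top Q_0g+Y+12H(5d).
$$

Taking the supremum over $\omega$ and then the expectation proves (9).

By (F1), except with probability $(d/m)^d$, we have $|\|Sy\|-\|y\||\le C\sqrt\kappa$ on $\mathcal T$. On this event, whenever $d_\lambda(A)\le d$, $J\subseteq\mathcal X$, $|J|\le4d$ and $y\in\Phi_A^\top\alpha+\operatorname{span}\phi(J)$,

$$
\big|\|Sy\|-\|y\|\big|\le C\sqrt\kappa\,\big(\|y\|^2+\lambda\|\alpha\|^2\big)^{1/2}. \tag{10}
$$

To see this, take $\omega=\mathbf 1_A+s\mathbf 1_J$. Eigenvalue interlacing gives $\operatorname{tr}Q_\omega\le d+|J|\le5d$. The vector $y$ lies in the range of $F_\omega$, and

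$$
y^\top Q_\omega^+y=\|y\|^2+\lambda y^\top F_\omega^+y\le\|y\|^2+\lambda\|\alpha\|^2+O(1/s).
$$

Rescaling $y$ into $\mathcal T$ and letting $s\to\infty$ gives (10).

Now apply (10) with $J=\{x\}$ to each residual in (1), and minimize over $\alpha$. We obtain

$$
(1-C\sqrt\kappa)\sqrt{U_A(x)}\le\sqrt{\widetilde U_A(x)}\le(1+C\sqrt\kappa)\sqrt{U_A(x)} .
$$

This proves the upper estimate of Theorem 4.3 for all $\kappa$, and the lower estimate for $\kappa\le c$.

### D.2 The lower estimate for $\kappa>c$

Let $V_0$ be spanned by the eigenvectors of $F_0$ with eigenvalue at least $\lambda$, so that $\dim V_0\le2d$. There are at most $(m/d)^{4d}$ sets $J\subseteq\mathcal X$ with $|J|\le4d$. By (F2), except with probability $(d/m)^d$,

$$
\|y\|\le6e^{10\kappa}\|Sy\|\quad\text{for all such }J\text{ and all }y\in V_0+\operatorname{span}\phi(J). \tag{11}
$$

Fix $A$ and $x$, and write $D^2=\widetilde U_A(x)$. Let $\alpha=(\alpha^0,\alpha^1)$ attain the sketched minimum, split into training and acquired coefficients. Put

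$$
y_1=\sum_{a\in A}\alpha^1_a\phi(a),\qquad y=\phi(x)-\Phi_\varnothing^\top\alpha^0-y_1 .
$$

Then $\|Sy\|\le D$ and $\lambda\|\alpha\|^2\le D^2$.

The singular value decomposition of $\Phi_\varnothing$ gives $(I-\Pi_{V_0})\Phi_\varnothing^\top\alpha^0=\Phi_\varnothing^\top\hat\alpha^0$ for some $\hat\alpha^0$ with $\|\hat\alpha^0\|\le\|\alpha^0\|$. This vector has norm at most $\sqrt\lambda\|\alpha^0\|\le D$.

Next apply (F3) to the features of $A$ alone. We have $\mathbb E|J|\le d$ and

$$
\mathbb E\|(I-\Pi_J)y_1\|^2=\lambda y_1^\top(F_A-F_0+\lambda I)^{-1}y_1\le\lambda\|\alpha^1\|^2\le D^2 .
$$

By Markov's inequality, some $J\subseteq A$ satisfies both $|J|\le3d$ and $\|(I-\Pi_J)y_1\|^2\le3D^2$. Set

$$
y'=\Phi_\varnothing^\top\hat\alpha^0+(I-\Pi_J)y_1 .
$$

Then $\|y'\|\le3D$. Inequality (10), with coefficients $(\hat\alpha^0,\alpha^1)$, gives $\|Sy'\|\le C(1+\sqrt\kappa)D$. Moreover, $y+y'\in V_0+\operatorname{span}\phi(J\cup\{x\})$, so (11) applies to it. Therefore

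$$
\sqrt{U_A(x)}\le\|y\|+D\le6e^{10\kappa}\big(D+\|Sy'\|\big)+4D\le e^{C(1+\kappa)}D .
$$

For $\kappa>c$ this is the required estimate, which completes the proof of Theorem 4.3. $\square$

### D.3 Proof of Corollary 4.4

Apply Theorem 4.3 to the selected candidate and to the truly best candidate at each step. This gives $\Lambda\le e^{C(\sqrt\kappa+\kappa)}$, which proves the upper bounds in both parts.

For the lower bound in part 1, Theorem 4.1 forces $c\sqrt\kappa\le\epsilon$, because $2/5>1/3$. For the lower bound in part 2, use Theorem 4.2 when $\kappa\ge C$. For smaller $\kappa$, use Theorem 4.1, since $\log(1+c\sqrt\kappa)$ is then at least a constant multiple of $\sqrt\kappa+\kappa$. $\square$

## E Proof of the unregularized bound

Fix $t<B$ and a possible sequence of selections $x_1,\dots,x_t$. Let $V$ be the span of their features and the training features. Condition on $S\Pi_V$ and $\Pi_{SV}S$. The remaining block

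$$
G=(I-\Pi_{SV})\,S\,(I-\Pi_V)
$$

is a centered Gaussian matrix.

At each of the first $t$ steps of this sequence, the sketched score of a candidate $y$ is a known number plus $\|G\phi(y)\|^2$. The second term vanishes for $x_1,\dots,x_t$. The event that the rule follows the sequence is therefore a symmetric convex set of matrices $G$.

At the end of the sequence, $\widetilde U_{A_t}(x)=\|G\phi(x)\|^2$. The set $\{G:\|G\phi(x)\|^2\le(1+\epsilon)U_{A_t}(x)\}$ is also symmetric and convex. It has probability at least $1-e^{-p\epsilon^2/8}$, since $\|G\phi(x)\|^2$ is distributed as $U_{A_t}(x)/p$ times a chi-square variable with at most $p$ degrees of freedom.

The Gaussian correlation inequality (Royen, 2014) states that $\gamma(K_1\cap K_2)\ge\gamma(K_1)\gamma(K_2)$ for a centered Gaussian measure $\gamma$ and symmetric convex sets $K_1,K_2$. Given that the rule follows the sequence, the bound for $x$ therefore fails with probability at most $e^{-p\epsilon^2/8}$. Averaging over sequences and taking a union bound over $t$ and $x$ proves Proposition 5.1. $\square$
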